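# A Short Proof of the Cut-Edge Inclusion Test for the Prize-Collecting Steiner Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rehfeldt, Koch and Maher showed that a cheapest edge of a cut can be inserted, at no extra cost, into any prize-collecting Steiner tree that touches it, provided that the other cut edges and the prizes of two terminals on opposite sides are large enough. Their proof distinguishes six cases and uses five constructions. We prove the full theorem with one reconnection step and one cost estimate. The key is to regard an uncollected terminal as a second component of the solution. Under the same conditions, we derive the associated edge contraction, with the prizes of the two endpoints added, from a single identity.

## 1 Introduction

The *Steiner tree problem in graphs* (SPG) asks for a cheapest tree that connects a given set of terminals. In the *prize-collecting Steiner tree problem* (PCSTP) a terminal may be left out at the price of its prize. Exact solvers for both problems first shrink the instance by reduction tests. Among these are the inclusion tests, which identify edges that can be contracted.

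For the SPG, such tests rest on a classical exchange argument, see Duin and Volgenant [1] and Polzin [3]. If a path between two terminals crosses a cut in one edge and is no longer than any other edge of that cut, then it can replace such an edge in a solution. This cut form is stated, for instance, in [2, Section 2.1]. Uchoa [9] carried the bottleneck Steiner distance over to the PCSTP. Rehfeldt, Koch and Maher [7, Theorem 6] then established a prize-collecting version of the cut criterion, from which they derive their Nearest Vertex and Short Links tests. Later work of Rehfeldt and Koch [5, 6] develops stronger reductions from walk-based distances.

This paper gives a short proof of the theorem from [7]. The two underlying moves are not new: exchanging a cut edge and paying for a path with a prize both occur in the original proof, and related arguments appear in [5, Propositions 1 and 5]. The view of a prize as the cost of an artificial edge is also familiar, see [7, Transformation 1]. Our contribution is to merge the two moves into one step, which removes the original case distinction on where the solution touches the inserted path. No result from the literature is used.

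Numbering and comparisons refer to the report [7], which contains the only proof of the theorem that we know. The full texts of its journal version [8] and of [4, 6] were not available to us.

## 2 The Prize-Collecting Steiner Tree Problem

An instance $P=(V,E,c,p)$ consists of a finite undirected graph $G=(V,E)$ with nonnegative edge costs $c$ and nonnegative vertex prizes $p$. The terminals are the vertices in $T:=\{v\in V\mid p_v>0\}$. For any subgraph $H=(V_H,E_H)$ of $G$, connected or not, define

$$C(H):=\sum_{e\in E_H}c_e+\sum_{v\in V\setminus V_H}p_v. \tag{1}$$

The feasible solutions are the trees in $G$, and $\operatorname{opt}(P)$ denotes their minimum cost. We write $d$ for the shortest path distance and $\delta(W)$ for the set of edges with exactly one endpoint in $W\subseteq V$.

Since costs are nonnegative, a spanning tree of a connected subgraph $H$ costs at most $C(H)$. Such a tree can be chosen to contain any one prescribed edge of $H$.

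### 2.1 An Alternative-Based Inclusion Test

We keep the notation of [7] and abbreviate the two lengths that occur in the hypotheses.

**Theorem 1.** *Let $t_i,t_j\in T$ and $W\subset V$ with $t_i\in W$ and $t_j\notin W$. Let $e_1=\{v_1,v_1'\}\in\delta(W)$ with $v_1\in W$, and set*

$$\ell_i:=d(t_i,v_1)+c_{e_1},\qquad \ell_j:=\ell_i+d(v_1',t_j).$$

*Assume that*

$$c_f\ge \ell_j\quad\text{for all } f\in\delta(W)\setminus\{e_1\}, \tag{2}$$

$$p_{t_j}\ge \ell_j, \tag{3}$$

$$p_{t_i}\ge \ell_i. \tag{4}$$

*Then for every tree $S$ that contains at least one of $t_i,v_1,v_1'$ there is a tree $\tilde S$ with $C(\tilde S)\le C(S)$ that contains $t_i$, the edge $e_1$, and all vertices of $S$.*

*Proof.* Let $Q_i$ be the union of $e_1$ and a shortest $t_i$–$v_1$ path, and let $Q_j$ be the union of $Q_i$ and a shortest $v_1'$–$t_j$ path. For $k\in\{i,j\}$, the subgraph $Q_k$ is connected, contains $t_i$, $e_1$ and $t_k$, and has total edge cost at most $\ell_k$. In particular, it meets $S$.

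We may assume that $S$ does not already contain both $t_i$ and $e_1$. Turn $S$ into a forest $F$ as follows.

- If $t_k\notin V_S$ for some $k\in\{i,j\}$, fix such a $k$ and add $t_k$ as an isolated vertex.
- Otherwise, set $k:=j$ and delete an edge $f\in\delta(W)$ of the $t_i$–$t_j$ path in $S$. Here $f\ne e_1$, because $S$ contains $t_i$.

The forest $F$ has two components, and $Q_k$ meets both. We have saved $p_{t_k}$ or $c_f$, and hence at least $\ell_k$ by (2)–(4). Therefore $F\cup Q_k$ is connected and

$$C(F\cup Q_k)\le C(F)+\ell_k\le C(S).$$

Take for $\tilde S$ a spanning tree of $F\cup Q_k$ that contains $e_1$. ∎

Theorem 6 of [7] assumes in addition that $|\delta(W)|\ge2$ and that $e_1,e_2$ are a cheapest and a second cheapest edge of the cut. Its condition (9) reads $c_{e_2}\ge\ell_j$, which gives (2). Its conditions (10) and (11) are (3) and (4). Thus Theorem 1 contains it in full, including all cases of equality.

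Theorem 1 also covers $\delta(W)=\{e_1\}$, which is stated separately in [7, Lemma 8]. As no vertex of $S$ is lost, it holds for the rooted problem as well.

None of the three bounds can be lowered. Consider a triangle on $t_i=v_1$, $v_1'$ and $t_j$, with $W=\{t_i\}$, $f=\{t_i,t_j\}$ and

$$c_{e_1}=c_{\{v_1',t_j\}}=1,\quad c_f=2,\quad p_{t_i}=1,\quad p_{t_j}=2,\quad p_{v_1'}=0.$$

Conditions (2)–(4) hold with equality. Decrease one of $c_f$, $p_{t_j}$, $p_{t_i}$ by $\varepsilon\in(0,1)$. The other two conditions remain valid, and every tree containing $e_1$ still costs at least $2$. However, the edge $f$, the single vertex $t_i$, or the edge $\{v_1',t_j\}$, respectively, is now a tree of cost $2-\varepsilon$.

### 2.2 Edge Contraction

The theorem is applied by contracting $e_1$. Under its assumptions, obtain an instance $P'$ with cost function $C'$ as follows. Contract $e_1$ to a vertex $w$ of prize $p_{v_1}+p_{v_1'}$, keeping parallel edges. Then subtract $c_{e_1}$ from the prize of $t_i$, or from that of $w$ if $t_i=v_1$. By (4), all prizes remain nonnegative.

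The *expansion* of a tree $S'$ of $P'$ is the tree $S$ of $P$ with the same edges, in which $w$, if present, is replaced by the edge $e_1$ and its endpoints. The expansions are exactly the trees that contain $e_1$ or avoid both of its endpoints.

**Corollary 2.** *Under the assumptions of Theorem 1, $\operatorname{opt}(P)=\operatorname{opt}(P')+c_{e_1}$. The expansion $S$ of an optimal solution to $P'$ is optimal for $P$, unless it contains $e_1$ but not $t_i$. This exception requires $v_1\ne t_i$ and equality in (4). If it occurs, every spanning tree of the union of $S$ and a shortest $t_i$–$v_1$ path is optimal for $P$.*

*Proof.* Write $[\,\cdot\,]$ for the indicator of a statement. Comparing edge costs and uncollected prizes, we find for every tree $S'$ of $P'$ and its expansion $S$ that

$$C(S)=C'(S')+c_{e_1}\bigl([e_1\in E_S]+[t_i\notin V_S]\bigr). \tag{5}$$

By Theorem 1, some optimal solution to $P$ contains either both $t_i$ and $e_1$, or none of $t_i,v_1,v_1'$. It is an expansion for which exactly one indicator equals $1$. Hence

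$$\operatorname{opt}(P')+c_{e_1}\le\operatorname{opt}(P). \tag{6}$$

Now let $S'$ be optimal for $P'$. If at most one indicator equals $1$, then (5) gives $C(S)\le\operatorname{opt}(P')+c_{e_1}$. So $S$ is optimal and (6) is an equality.

If both equal $1$, then $v_1\in V_S$ and $v_1\ne t_i$. Adding a shortest $t_i$–$v_1$ path to $S$ yields a connected subgraph $H$ with

$$\operatorname{opt}(P)\le C(H)\le C(S)+d(t_i,v_1)-p_{t_i}\overset{(5)}{=}\operatorname{opt}(P')+c_{e_1}-(p_{t_i}-\ell_i).$$

By (4) and (6), equality holds throughout and $p_{t_i}=\ell_i$. The claims follow. ∎

Corollary 7 of [7] assumes that (4) is strict or that $v_1=t_i$, so the exception does not arise there. Its contraction agrees with ours if $e_1=\{t_i,t_j\}$ or if the absorbed endpoint has prize zero.

In the remaining case the rule as printed drops the absorbed prize, and this prize has to be retained. For example, take the path $u,t_i,v_1',t_j$ with edge costs $10,1,1$, prizes $6,2,10,2$, and $W=\{t_i\}$. Conditions (2)–(4) hold. If the prize of $v_1'$ is dropped, the single vertex $u$ is the unique optimum after contraction. In the original instance it costs $14$, whereas the path $t_i,v_1',t_j$ costs $8$. This issue does not affect Theorem 6 of [7].

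## 3 Conclusions

Collecting a missing terminal and deleting a cut edge have the same effect on a solution: each produces a forest with two components, and under (2)–(4) each saves enough to reconnect them through $t_i$ and $e_1$. This observation proves the inclusion theorem of Rehfeldt, Koch and Maher. Together with identity (5), it also justifies contracting $e_1$ under the same three conditions, without a strictness assumption.
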